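# One Risk Score for Every Budget under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk score ranks people before it is known how many of them will be flagged. If individual risks are identified, sorting by risk is optimal at every capacity. Under unmeasured confounding, each risk is only known to lie in an interval, and the minimax regret decisions at two capacities can flag disjoint groups. This paper determines exactly how much a single ranking must then lose. If the interval widths lie between $\underline w$ and $\overline w$, one ranking has worst-case regret at most
$$1+\frac{\overline w-\underline w}{2(\overline w+\underline w)}\le\frac32$$
times the minimax regret at every capacity simultaneously. No smaller constant is possible. Ranking by the midpoint has twice this excess in the worst case, and ranking by the upper bound can be worse by an unbounded factor. The optimal score imputes risk at a randomly chosen level of confounding and reports the resulting percentile. Under a continuity condition, it can be replaced by a deterministic, monotone function of the two bounds. We extend the guarantee to general payoffs and budgets, and to bounds estimated from selectively labelled data.

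## 1 Introduction

A risk assessment is built once and used under constraints that its designer does not know. The same pretrial score serves counties with different jail capacities, and the same credit score serves a lender in loose and tight years. When risks are identified, this causes no difficulty. Flagging the riskiest individuals is optimal at any capacity, so one number per person suffices.

Unmeasured confounding removes this justification. Rambachan, Coston and Kennedy (2022), henceforth RCK, show how to learn sharp bounds on each individual's risk. They also convert the bounds into a decision for a user with known payoffs and no capacity constraint. This leaves open which *score* should be deployed, and whether any one score can serve all of its users. This paper answers both questions under the minimax regret criterion.

### 1.1 Setting and background

Historical data record features $X$, a decision $D\in\{0,1\}$, and a binary outcome $Y(1)$ that is seen only if $D=1$. Write $\pi_0(x)=\mathbb P(D=0\mid X=x)$ and $\mu_1(x)=\mathbb P(Y(1)=1\mid D=1,X=x)$. The mean outcome sensitivity model (MOSM) of RCK assumes
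$$\underline\delta(x)\le \mathbb P(Y(1)=1\mid D=0,X=x)-\mu_1(x)\le\overline\delta(x).$$
We take the bounding functions to satisfy $0\le\mu_1+\underline\delta\le\mu_1+\overline\delta\le1$. The identified set for the risk $\mu(x)=\mathbb P(Y(1)=1\mid X=x)$ is then
$$\mathcal M=\{\mu:\ell\le\mu\le u\},\qquad \ell=\mu_1+\pi_0\underline\delta,\quad u=\mu_1+\pi_0\overline\delta. \tag{1}$$

The width $w=u-\ell=\pi_0(\overline\delta-\underline\delta)$ varies with the historical rejection rate, even when the bounding functions are constant. Fix constants with $0\le\underline w\le w(x)\le\overline w$ and $0<\overline w<1$, and define
$$\eta=1-\frac{\underline w}{\overline w},\qquad \lambda=\frac{\overline w-\underline w}{\overline w+\underline w}=\frac{\eta}{2-\eta}.$$
The choice $\underline w=0$ is always valid and gives $\eta=\lambda=1$.

### 1.2 Contributions

The *price* of a score is the largest factor, over all capacities, by which its worst-case regret exceeds that of the best rule designed for that capacity. Our main results (Theorems 1 and 2) give the following worst-case prices.

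| Score | Worst-case price | When $\underline w=0$ |
|---|---|---|
| Upper bound $u$ (the max-min ranking) | $\overline w/\underline w$ | $\infty$ |
| Independent uniform draw from $[\ell,u]$ | at least $\overline w/\underline w$ | $\infty$ |
| Midpoint, the best fixed formula in $(\ell,u)$ | $1+\lambda$ | $2$ |
| Percentile score of Section 3, the best of all scores | $1+\lambda/2$ | $3/2$ |

The price is governed by how much the ambiguity *differs* across people. Wide intervals of equal width cost nothing. The best guarantee also requires a score that depends on the population being ranked.

We then address three issues in deploying the score. Theorem 3 removes its randomization. Theorem 4 gives one randomly imputed risk function that serves users with arbitrary payoffs, costs and budgets. Theorem 5 allows estimated bounds, and shows that errors need only be small relative to the interval widths.

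### 1.3 Related work

Under point identification, budget-constrained rules threshold a single index (Bhattacharya and Dupas, 2012; Luedtke and van der Laan, 2016). Under partial identification and without a budget, minimax regret decisions can be made separately at each $x$ (Manski, 2007; Pu and Zhang, 2021; D'Adamo, 2021). Weighted averages of bounds go back to Hurwicz (1951) and appear in Cui (2021) and RCK. Edmonds et al. (2026) learn confounding-robust scores for prioritization by maximizing a worst-case likelihood.

The closest results come from robust optimization. For a finite population and one known capacity, Averbakh (2001) and Conde (2004) compute the minimax regret selection. Lemma 2.1 is a population version of their characterization. Kasperski and Zieliński (2006) show that optimizing at the midpoints is within a factor of two of minimax regret. Their result applies at all capacities at once, and it is the best earlier guarantee for a single ranking that we know of.

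Daniels and Kouvelis (1995) and Drwal and Rischke (2016) study a different ordering problem, which corresponds to one worst case for a fixed average over capacities. Mastin, Jaillet and Chin (2015) study randomization that is hidden from nature, whereas our guarantees hold when nature sees it. The goal of serving every cardinality with one solution appears, without ambiguity, in Hassin and Rubinstein (2002) and Matuschke, Skutella and Soto (2018).

## 2 Minimax regret under the mean outcome sensitivity model

We assume that the distribution of $X$ is atomless. Each individual also carries independent uniform variables $V_1,V_2$, such as hashes of a case number. Scores, rules and the adversarial risk function may all depend on them.

**Notation:** Write $g[A]=\mathbb E[g1_A]$ and $y_+=\max\{y,0\}$. A *top set* for $g$ is a set $A$ with $\{g>t\}\subseteq A\subseteq\{g\ge t\}$ for some cutoff $t$. It maximizes $g[A]$ among sets of its mass. By atomlessness, a top set can be enlarged or shrunk to a top set of any other mass.

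### 2.1 Worst-case regret at a fixed capacity

A rule flags a set $A$ of mass $\alpha$, for example for detention or loan denial. Its regret is the mass of additional adverse outcomes that an oracle with the same capacity would avert. Define
$$R(A)=\sup_{\mu\in\mathcal M}\ \sup_{B:\,\mathbb P(B)=\mathbb P(A)}\big(\mu[B]-\mu[A]\big),\qquad R^*_\alpha=\inf_{A:\,\mathbb P(A)=\alpha}R(A).$$

**Lemma 2.1.** *Let*
$$C_t(A)=\mathbb E\big[(t-\ell)_+1_A+(u-t)_+1_{A^c}\big],\qquad \varphi_t=(u-t)_+-(t-\ell)_+.$$
*Then $R(A)=\min_tC_t(A)$. For each $\alpha$ there is $t_\alpha\in[0,1]$ such that $R^*_\alpha=C_{t_\alpha}(A)$ for every top set $A$ of mass $\alpha$ for $\varphi_{t_\alpha}$.*

In particular, $R^*_\alpha$ depends only on the distribution of $(\ell,u)$, so adjoining $V_1,V_2$ does not change the benchmark.

### 2.2 The price of a risk score

For a score $s$, let $A_\alpha(s)$ be its nested top sets of mass $\alpha$, with ties broken by $V_2$. The price of $s$ is the smallest $c\ge1$ such that
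$$R(A_\alpha(s))\le c\,R^*_\alpha\qquad\text{for all }\alpha\in(0,1).$$
The *worst-case price* of a method of scoring is the supremum of its price over populations with widths in $[\underline w,\overline w]$.

The index $\varphi_t$ orders intervals below $t$ by their lower bounds and intervals above $t$ by their upper bounds. Because $t_\alpha$ changes with $\alpha$, optimal rules need not be nested.

**Example** (Consumer lending). One third of applicants belong to a group that was always approved and has a known default risk of 20%. The others were often rejected, and their risks lie between 10% and 30%. A lender who must deny one third of applicants minimizes worst-case regret by denying the first group. A lender who must deny two thirds does so by denying everyone *except* the first group. Every ranking has at least 50% excess regret for one of these lenders (Lemma B.2). ▲

## 3 Optimal risk scores under the outcome sensitivity model

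### 3.1 Percentile scores

For $\xi\in[0,1]$, let $\mu_\xi=\ell+\xi w$. This is the true risk if the confounding function equals $(1-\xi)\underline\delta+\xi\overline\delta$. Let $G_\xi$ be the distribution function of $\mu_\xi(X)$. An individual's percentile at this level of confounding is
$$p_\xi=(1-V_2)\,G_\xi(\mu_\xi(X)-)+V_2\,G_\xi(\mu_\xi(X)).$$

**Algorithm 1: Percentile score.**

*Input:* bounds $\ell,u$ and a distribution $F$ on $[0,1]$.

1. Give each individual a confounding level $\Xi=F^{-1}(V_1)$.
2. Find that individual's percentile when *everyone's* risk is imputed at level $\Xi$.

*Output:* the score $s_F=p_\Xi$.

The performance of this score depends on $F$ only through
$$\kappa_\eta(F)=\sup_{0<z<1}\ \frac{\eta z}{1-\eta z}\,\max\big\{\mathbb P(\Xi\ge z),\ \mathbb P(\Xi\le1-z)\big\}.$$
The following inequality is the main step.

**Proposition 3.1.** *Let $\ell\le u$ be bounded, with widths in $[\underline w,\overline w]$, and suppose $\kappa_\eta(F)<\infty$. Let $A$ be any set, and let $T_\xi$ be measurably chosen top sets for $\mu_\xi$ with the same mass as $A$. Then, for every $t$,*
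$$\int C_t(T_\xi)\,dF(\xi)\le\big(1+\kappa_\eta(F)\big)\,C_t(A).$$

**Theorem 1.** *The worst-case price of $s_F$ is exactly $1+\kappa_\eta(F)$. If $F$ is uniform on $[\eta/4,\,1-\eta/4]$, then in every population with widths in $[\underline w,\overline w]$,*
$$R(A_\alpha(s_F))\le\Big(1+\frac\lambda2\Big)R^*_\alpha\qquad\text{for all }\alpha\in(0,1).$$

In particular, drawing $\Xi$ uniformly from $[1/4,3/4]$ guarantees a price of at most $3/2$ without any knowledge of the widths.

Point masses $F$ recover familiar rankings. The midpoint has worst-case price $1+\lambda$. Ranking by $u$ minimizes the worst-case rate of adverse outcomes among those not flagged, but has worst-case price $\overline w/\underline w$.

### 3.2 Matching lower bounds

**Theorem 2.**

i. *There is a population with widths in $[\underline w,\overline w]$ in which every score has price at least $1+\lambda/2$. The capacities $1/3$ and $2/3$ suffice for this bound.*

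ii. *Every fixed formula $\sigma(\ell,u)$, chosen without reference to the population, has worst-case price at least $1+\lambda$.*

iii. *The score $\ell+V_1w$ has worst-case price at least $\overline w/\underline w$.*

Part (iii) shows why the conversion to percentiles matters. Without it, the top of the list fills with people who have wide intervals and happened to receive high draws.

### 3.3 Extension: removing the randomization

An institution may refuse to let a case number affect a decision. It may also require that higher bounds never lead to a lower score. Both requirements can be met with the same guarantee.

**Theorem 3.** *Suppose the conditional distribution of $\ell(X)$ given $w(X)$ is almost surely continuous. Then there is a function $\sigma$, nondecreasing in both arguments, such that the deterministic score $\sigma(\ell(x),u(x))$ has price at most $1+\lambda/2$. The constant cannot be lowered under this assumption.*

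By Theorem 2(ii), $\sigma$ must in general depend on the population.

## 4 Robust recommendations with general payoffs and budgets

Now suppose that selecting an individual yields an expected gain $a(x)\mu(x)-b(x)$ and costs $c(x)$. This covers the counterfactual utilities in Section 4 of RCK. Assume that $a,b,c$ are bounded, $a$ does not change sign, and $\inf c>0$. A rule is feasible if $c[A]\le K$ for a budget $K>0$. Regret is measured against the best feasible rule for the true $\mu$.

**Theorem 4.** *Draw one $\Xi$ uniformly from $[1/4,3/4]$, common to all individuals, and publish $\mu_\Xi$. Fix any $(a,b,c,K)$ as above. A user who optimizes as if $\mu_\Xi$ were the true risk has expected worst-case regret at most $3/2$ times that user's minimax regret.*

The worst case is taken after $\Xi$ is drawn. The designer needs to know nothing about the user.

## 5 Learning the score from selectively labelled data

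Let $\hat\ell\le\hat u$ be estimated bounds with values in $[0,1]$, such as the DR-Learners of RCK after sorting and truncation. We condition on their training data and write
$$e=\max\{|\hat\ell-\ell|,\ |\hat u-u|\}.$$
Let $\hat s$ be the output of Algorithm 1 with these bounds and $F$ uniform on $[1/4,3/4]$. Percentiles are computed in an independent unlabelled sample of size $N$, with ties broken by $V_2$.

**Theorem 5.** *Simultaneously for all $\alpha\in(0,1)$ and $\rho\in[0,1/20]$,*
$$R(A_\alpha(\hat s))\le\Big(\frac32+16\rho\Big)R^*_\alpha+4\,\mathbb E(e-\rho w)_++\Delta_N,$$
*where $\Delta_N$ does not depend on $(\alpha,\rho)$ and $\mathbb E\Delta_N\le\sqrt{2\pi/N}$.*

Errors below a fraction $\rho$ of the interval width therefore affect only the constant. If $\underline w>0$ and $\rho>0$, the inequality $(e-\rho w)_+\le e^2/(4\rho w)$ bounds the middle term by
$$\frac{\|\hat\ell-\ell\|^2+\|\hat u-u\|^2}{\rho\,\underline w}.$$
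These are the integrated squared errors studied in Theorem 1 of RCK, so their doubly robust rates carry over. No margin condition is needed.

## 6 Connections to existing sensitivity analysis models

The upper bounds use the MOSM only through the pointwise form of (1). They therefore apply to the marginal sensitivity model, Rosenbaum's model and instrumental variable bounds. They also apply to targeting by a bounded, interval-identified conditional treatment effect. They do not cover models that restrict confounding jointly across values of $x$.

Under RCK's outcome regression bounds, the risk among rejected applicants lies between $\underline\Gamma\mu_1$ and $\overline\Gamma\mu_1$. Then $\mu_\xi$ is the usual imputation with multiplier $(1-\xi)\underline\Gamma+\xi\overline\Gamma$. Theorem 4 gives this practice a guarantee, provided that the multiplier is drawn uniformly from the middle half of its assumed range.

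## 7 Conclusion

Under unmeasured confounding, no ranking need be optimal at every capacity. One ranking can nevertheless come within a factor $1+\lambda/2\le3/2$ of minimax regret at all of them, and this factor is exact.

The benchmark consists of deterministic rules, as in RCK. Lotteries hidden from nature can have lower minimax regret, and we have not determined the price of a single ranking against them. We also treat only one budget constraint at a time. Theorem 3 is an existence result, whereas Algorithm 1 is explicit.

## A Omitted Proofs

### A.1 Section 2: minimax regret

#### A.1.1 Proof of Lemma 2.1

For bounded $g$, sets $A,B$ of equal mass, and any $t$,
$$g[B]-g[A]=\mathbb E[(g-t)(1_B-1_A)]\le\mathbb E\big[(t-g)_+1_A+(g-t)_+1_{A^c}\big]. \tag{2}$$
Equality holds if $B$ is a top set for $g$ with cutoff $t$.

For every $B$, the difference $\mu[B]-\mu[A]$ is maximized over $\mathcal M$ by $\mu_A=\ell1_A+u1_{A^c}$. Applying (2) to $\mu_A$ gives $R(A)=\min_tC_t(A)$, with a minimizer in $[0,1]$.

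Next, $C_t(A)=\mathbb E(u-t)_+-\varphi_t[A]$. For fixed $t$, this is minimized over sets of mass $\alpha$ by a top set for $\varphi_t$. The minimum value is 1-Lipschitz in $t$, so it attains its minimum on $[0,1]$. ∎

### A.2 Section 3: optimal risk scores

#### A.2.1 Proof of Proposition 3.1

**Step 1: reduce to linear comparisons at two other capacities.** Define
$$A^+=A\cup\{\ell\ge t\},\qquad A^-=A\cap\{u>t\}.$$
Choose top sets $T^-_\xi\subseteq T_\xi\subseteq T^+_\xi$ for $\mu_\xi$ with $\mathbb P(T^\pm_\xi)=\mathbb P(A^\pm)$.

Since $(t-\ell)_+=(t-\ell)+(\ell-t)_+$, we have
$$(t-\ell)_+[T_\xi]\le(t-\ell)_+[T^+_\xi]\le(t-\ell)[T^+_\xi]+\mathbb E(\ell-t)_+,$$
$$(t-\ell)_+[A]=(t-\ell)[A^+]+\mathbb E(\ell-t)_+.$$
Similarly,
$$(u-t)_+[T_\xi^c]\le\mathbb E(u-t)_+-(u-t)[T^-_\xi],$$
$$(u-t)_+[A^c]=\mathbb E(u-t)_+-(u-t)[A^-].$$
Subtracting, and using the equality of masses to cancel $t$, gives
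$$C_t(T_\xi)-C_t(A)\le\big(\ell[A^+]-\ell[T^+_\xi]\big)+\big(u[A^-]-u[T^-_\xi]\big). \tag{3}$$

If $\eta=0$, a top set for $\mu_\xi$ is also a top set for $\ell$ and for $u$. Both brackets in (3) are then nonpositive, which proves the claim. Assume from now on that $\eta>0$, so that $\kappa=\kappa_\eta(F)>0$.

**Step 2: average each bracket.** Put
$$q=\frac{\underline w\,(\overline w-w)}{\overline w-\underline w}\in[0,\underline w],\qquad g=u-q,\qquad h=\ell+q.$$
Then $g,h\in[\ell,u]$ and $g+h=\ell+u$. Up to additive constants, $g$ equals $\ell+w/\eta$ and $h$ equals $u-w/\eta$.

It follows that, for $\eta\xi<1$, the functions $\mu_\xi$ and $\ell+\theta g$ have the same top sets when $\theta=\eta\xi/(1-\eta\xi)$. By the definition of $\kappa$, the variable $\Theta=\eta\Xi/(1-\eta\Xi)$ satisfies $\mathbb P(\Theta\ge x)\le\kappa/x$ for all $x>0$. In particular it is almost surely finite. Lemma B.1, followed by (2), gives
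$$\int\big(\ell[A^+]-\ell[T^+_\xi]\big)dF\le\kappa\,\mathbb E\big[(t-g)_+1_{A^+}+(g-t)_+1_{(A^+)^c}\big]. \tag{4}$$

Likewise, the complement of $T^-_\xi$ is a top set for $-u+\theta(-h)$ when $\theta=\eta(1-\xi)/(1-\eta(1-\xi))$. This parameter satisfies the same tail bound. Apply Lemma B.1 to the pair $(-u,-h)$ and the set $(A^-)^c$, then take complements and use (2). This gives
$$\int\big(u[A^-]-u[T^-_\xi]\big)dF\le\kappa\,\mathbb E\big[(t-h)_+1_{A^-}+(h-t)_+1_{(A^-)^c}\big]. \tag{5}$$

**Step 3: add the bounds pointwise.** We show that the integrands on the right of (4) and (5) sum to at most the integrand of $C_t(A)$.

- On $A\cap\{u\le t\}$, the sum is $(t-g)_+\le(t-\ell)_+$.
- On $A\cap\{u>t\}$, the sum is $(t-g)_++(t-h)_+$. Each term is at most $(t-\ell)_+$. If both are positive, their sum is $2t-\ell-u<t-\ell$.
- On $A^c\cap\{\ell\ge t\}$, the sum is $(h-t)_+\le(u-t)_+$.
- On $A^c\cap\{\ell<t\}$, the sum is $(g-t)_++(h-t)_+$. Each term is at most $(u-t)_+$. If both are positive, their sum is $\ell+u-2t<u-t$.

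The right sides of (4) and (5) therefore sum to at most $\kappa C_t(A)$. Integrating (3) completes the proof. ∎

#### A.2.2 Proof of Theorem 1

For each $\xi$, the percentile $p_\xi$ is uniform on $[0,1]$, and $T_\xi=\{p_\xi>1-\alpha\}$ is a top set for $\mu_\xi$ up to a null set. Since $\Xi$ is independent of $(X,V_2)$, the score $s_F$ is also uniform, and
$$C_t(A_\alpha(s_F))=\int C_t(T_\xi)\,dF(\xi). \tag{6}$$
Apply Proposition 3.1 with $t=t_\alpha$ and the optimal set from Lemma 2.1. This yields
$$R(A_\alpha(s_F))\le C_{t_\alpha}(A_\alpha(s_F))\le(1+\kappa_\eta(F))R^*_\alpha. \tag{7}$$

For the reverse inequality, assume $\eta>0$ and take the population of Lemma B.2, where $z$ is not an atom of $F$. The narrow type has the higher value of $\mu_\xi$ exactly when $\xi<z$. Hence $f=\mathbb P(\Xi<z)$ and $f'=\mathbb P(\Xi>z)$. The supremum of the two ratios in Lemma B.2 over such $z$ is $1+\kappa_\eta(F)$, because atoms can be approached from either side.

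Finally, let $F$ be uniform on $[\eta/4,1-\eta/4]$. Then
$$\mathbb P(\Xi\ge z)=\mathbb P(\Xi\le1-z)\le\frac{(4-\eta-4z)_+}{2(2-\eta)}.$$
Since $4z(1-z)\le1$, we have $z(4-\eta-4z)\le1-\eta z$. Therefore $\kappa_\eta(F)\le\eta/(2(2-\eta))=\lambda/2$, with equality at $z=1/2$. ∎

#### A.2.3 Proof of Theorem 2

Use the population of Lemma B.2. For $z=1/2$, its two ratios are $1+(1-f)\lambda$ and $1+(1-f')\lambda$.

For (i), take $\epsilon=1/3$. The top third and the bottom third of a ranking are disjoint, so $f+f'\le1$. One of the ratios is therefore at least $1+\lambda/2$.

For (ii), a fixed formula ranks the narrow type above the wide type, below it, or level with it. These cases give $f'=0$, $f=0$, and $f=f'=\epsilon$, respectively. Let $\epsilon\to0$.

For (iii), assume $\eta>0$ and fix $z<1$. The narrow interval ends strictly below the wide one. For small $\epsilon$, the top $\epsilon$ of the draws thus all come from the wide type, and $f=0$. The ratio is $1/(1-\eta z)$, which tends to $\overline w/\underline w$ as $z\to1$. ∎

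#### A.2.4 Proof of Theorem 3

We combine the dominance exchange of Daniels and Kouvelis (1995) with a support argument from optimal transport (Gangbo and McCann, 1996).

Write $b=(\ell,u)$. Let $\Pi$ be the set of distributions $\gamma$ of $(b,r)$ on $[0,1]^3$ such that $b$ has its population distribution, $r$ is uniform, and
$$\int\Big((u-t_\alpha)_+-\varphi_{t_\alpha}(b)1\{r>1-\alpha\}\Big)d\gamma\le\Big(1+\frac\lambda2\Big)R^*_\alpha\quad\text{for all }\alpha. \tag{8}$$
By (7), $\Pi$ is nonempty. Each integrand in (8) is bounded and is continuous outside $\{r=1-\alpha\}$, which is null when $r$ is uniform. Thus $\Pi$ is weakly closed, and hence compact. Choose $\gamma\in\Pi$ to maximize $\int r(\ell+u)\,d\gamma$.

Write $b\ll b'$ if both coordinates of $b$ are strictly smaller than those of $b'$. We claim that the support of $\gamma$ has no points $(b,r),(b',r')$ with $b\ll b'$ and $r>r'$.

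Suppose it does. These strict inequalities then persist on neighborhoods of the two points. Take submeasures of $\gamma$ of equal positive mass on the two neighborhoods, pair them independently, and exchange the ranks within each pair. Both marginals are unchanged. Every $\varphi_t$ is nondecreasing in $b$, so (8) still holds. The objective strictly increases, which is a contradiction.

Define
$$\sigma(b)=\sup\{r':(b',r')\in\operatorname{supp}\gamma,\ b'\ll b\},\qquad \sigma^+(b)=\lim_{\tau\downarrow0}\sigma(b+(\tau,\tau)),$$
with $\sup\emptyset=0$. The function $\sigma$ is nondecreasing and lower semicontinuous, so both functions are Borel. The claim implies that $\sigma(b)\le r\le\sigma^+(b)$ on the support of $\gamma$.

On each line where $u-\ell$ is constant, monotonicity implies that $\sigma$ and $\sigma^+$ differ at no more than countably many points. The continuity assumption therefore gives $\sigma=\sigma^+$ almost surely, so $r=\sigma(b)$ almost surely. Inequality (8) and Lemma 2.1 now give the stated price.

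For sharpness, take the population in Theorem 2(i). Add to both of each individual's bounds the same independent shift, uniform on $[0,\tau]$. The widths are unchanged and the continuity assumption holds. Every $R(A)$ changes by at most $\tau$, and both minimax regrets were positive. Let $\tau\to0$. ∎

### A.3 Section 4: robust recommendations

#### A.3.1 Proof of Theorem 4

Give the population the measure $c\,d\mathbb P$, and adjoin an interval of length $K$ to represent unspent budget. Assign the value $(a\mu-b)/c$ to individuals and the value zero to unspent budget. Every feasible rule can be completed to a set of mass exactly $K$ with the same payoff, and every such set gives a feasible rule.

After normalizing the measure, this is the problem of Section 2 with bounded interval values. The identity $R(A)=\min_tC_t(A)$ holds by the same proof, with $t\in\mathbb R$.

The published risk $\mu_\Xi$ corresponds to level $\Xi$ in the new intervals if $a\ge0$, and to level $1-\Xi$ if $a\le0$. Both levels are uniform on $[1/4,3/4]$. The user's completed rule is a top set for the imputed values, up to a null set.

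Proposition 3.1 with $\eta=1$, after rescaling the values if necessary, bounds its expected worst-case regret by $\frac32C_t(A)$. This holds for every $t$ and every completed feasible rule $A$. Minimize over both. ∎

### A.4 Section 5: learning the score

#### A.4.1 Proof of Theorem 5

Fix $\alpha$, let $t=t_\alpha$, and let $A$ be the optimal set from Lemma 2.1. First consider the score that uses $\hat\ell,\hat u$ and exact population percentiles. Let $B$ be its top set of mass $\alpha$.

**Step 1: shrink the estimated intervals.** Put $\hat w=\hat u-\hat\ell$, $\ell'=\hat\ell+\rho\hat w$ and $u'=\hat u-\rho\hat w$. The same score is a percentile score for $[\ell',u']$, with level $\Xi'=(\Xi-\rho)/(1-2\rho)$.

For $y=\rho+(1-2\rho)z$, we have $\mathbb P(\Xi'\ge z)=\mathbb P(\Xi\ge y)$. This probability vanishes unless $y\le3/4$, and in that case
$$\frac z{1-z}=\frac{y-\rho}{1-\rho-y}\le\frac1{1-4\rho}\cdot\frac y{1-y}.$$
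By symmetry, the distribution of $\Xi'$ has $\kappa_1\le\kappa':=1/(2(1-4\rho))$. Use primes for quantities computed from $[\ell',u']$. Proposition 3.1 and (6) give
$$C'_t(B)-C'_t(A)\le\kappa'C'_t(A). \tag{9}$$

**Step 2: return to the true intervals.** Let $d=(e-\rho w)_+$. The bound $\ell'$ is within $e$ of $\ell+\rho w$, and $u'$ is within $e$ of $u-\rho w$. Therefore
$$\ell'\ge\ell-d,\qquad u'\le u+d,\qquad|\varphi_t-\varphi'_t|\le4\rho w+2d.$$
The first two inequalities give $C'_t(A)\le C_t(A)+\mathbb Ed$.

On the symmetric difference $A\triangle B$, the integrands of $C_t(A)$ and $C_t(B)$ sum to $(t-\ell)_++(u-t)_+\ge w$. Hence $w[A\triangle B]\le C_t(A)+C_t(B)$.

Since $C_t(B)-C_t(A)=\varphi_t[A]-\varphi_t[B]$, inequality (9) implies
$$C_t(B)-C_t(A)\le\kappa'\big(C_t(A)+\mathbb Ed\big)+4\rho\big(C_t(A)+C_t(B)\big)+2\,\mathbb Ed.$$
For $\rho\le1/20$, we have $(1-4\rho)^{-1}\le1+5\rho$. Rearranging gives
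$$C_t(B)\le\Big(\frac32+16\rho\Big)R^*_\alpha+4\,\mathbb Ed. \tag{10}$$

**Step 3: estimate the percentiles.** For each $\xi$, the estimated percentile is almost surely $H_\xi(p_\xi)$. Here $p_\xi$ is the exact percentile under the estimated bounds, and $H_\xi$ is the empirical distribution function of $N$ independent uniform variables.

Put $D_\xi=\sup_{y\in[0,1]}|H_\xi(y)-y|$ and $\bar D=\int D_\xi\,dF$. Massart (1990) shows that $\mathbb P(D_\xi>x)\le2\exp(-2Nx^2)$. Integrating gives $\mathbb E\bar D\le\sqrt{\pi/(2N)}$.

Given $\Xi=\xi$, the sets $B$ and $\hat B=\{\hat s>1-\alpha\}$ are upper level sets of the uniform variable $p_\xi$, with cutoffs at most $D_\xi$ apart. Thus $\mathbb P(B\triangle\hat B)\le\bar D$.

The sets $\hat B$ and $A_\alpha(\hat s)$ are nested, and their masses differ by at most $\bar D$. Consequently $\mathbb P(B\triangle A_\alpha(\hat s))\le2\bar D$. Because $|\varphi_t|\le1$,
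$$R(A_\alpha(\hat s))\le C_t(A_\alpha(\hat s))\le C_t(B)+2\bar D.$$
Combine this with (10) and set $\Delta_N=2\bar D$. ∎

## B Auxiliary Lemmas

### B.1 Optimizing a randomly weighted objective

The next lemma uses the envelope calculation familiar from auction theory (Myerson, 1981), together with the "equal revenue" tail $\kappa/x$.

**Lemma B.1.** *Let $f,g$ be bounded and let $B$ be a set. For $\theta\ge0$, let $S_\theta$ be a top set for $f+\theta g$ with the same mass as $B$. Suppose that $\Theta\ge0$ satisfies $\mathbb P(\Theta\ge x)\le\kappa/x$ for all $x>0$, where $0<\kappa<\infty$. Then*
$$f[B]-\mathbb E_\Theta f[S_\Theta]\le\kappa\sup_{S:\,\mathbb P(S)=\mathbb P(B)}\big(g[S]-g[B]\big).$$

*Proof.* Let $\Lambda(v)=\max_S(vf[S]+g[S])$, where $S$ ranges over sets with the mass of $B$. This function is convex and Lipschitz, and $f[S_{1/v}]$ is a subgradient at each $v>0$. Hence $\theta\mapsto f[S_\theta]$ is nonincreasing. This includes $\theta=0$, because $S_0$ maximizes $f[S]$.

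The tail condition says that $\Theta$ is stochastically no larger than $\kappa/U$, where $U$ is uniform on $(0,1)$. Therefore
$$\mathbb E_\Theta f[S_\Theta]\ge\kappa\int_0^{1/\kappa}f[S_{1/v}]\,dv=\kappa\big(\Lambda(1/\kappa)-\Lambda(0)\big)\ge f[B]+\kappa g[B]-\kappa\Lambda(0).$$
Since $\Lambda(0)=\max_Sg[S]$, the result follows. ∎

### B.2 A population with two types

**Lemma B.2.** *Fix $z\in(0,1)$ and $\epsilon\in(0,1/3]$, and measure risk in units of $\overline w$. Let a wide type of mass $1-\epsilon$ have the interval $[0,1]$. Let a narrow type of mass $\epsilon$ have the interval $[\eta z,\,1-\eta(1-z)]$.*

*If a rule $A$ of mass $\epsilon$ flags a fraction $f$ of the narrow type, then*
$$\frac{R(A)}{R^*_\epsilon}=1+(1-f)\frac{\eta z}{1-\eta z}.$$
*If a rule $A'$ of mass $1-\epsilon$ leaves a fraction $f'$ of the narrow type unflagged, then*
$$\frac{R(A')}{R^*_{1-\epsilon}}=1+(1-f')\frac{\eta(1-z)}{1-\eta(1-z)}.$$

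*Proof.* Under the worst-case risk $\mu_A=\ell1_A+u1_{A^c}$, unflagged members of the wide type have value one. Their mass is at least $1-2\epsilon\ge\epsilon$, so the oracle attains $\epsilon$. The rule attains $\epsilon f\eta z$. Thus $R(A)=\epsilon(1-f\eta z)$, which is minimized at $f=1$. This proves the first formula. The second follows by replacing $\mu$ with $1-\mu$ and taking complements. ∎

These populations arise under the MOSM with strict overlap. In the original units, take $\mu_1=\ell$, $\underline\delta=0$, $\overline\delta=1-\ell$ and $\pi_0=w/(1-\ell)$.
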